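# Extended Monotropic Duality for Blocks in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas proved that a feasible finite-dimensional problem

$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{i=1}^m f_i(x_i)\\ \text{subject to}& x\in S,\end{array}$$

with closed proper convex $f_i$ and a subspace $S$, has no duality gap if certain sums of $\epsilon$-subdifferentials are closed. We show that any chosen blocks can be exempted from this requirement if they are in general position. The subspace stays fixed, each exempted function is rotated within its own block, and the rotations must avoid countably many Lipschitz hypersurfaces. In the closedness condition, subspaces replace the exempted $\epsilon$-subdifferentials. Exempting no block gives Bertsekas' theorem. Exempting all blocks leaves no closedness condition, and for scalar blocks gives Rockafellar's theorem. A second result, under a similar closedness condition on the unperturbed cost terms, allows nonlinear constraints. These may contain arbitrary scalar convex terms, and generically rotated and weighted multidimensional terms with closed or relatively open domains. It contains both Bertsekas' theorem and Tseng's theorem on separable programs.

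## 1. INTRODUCTION

The extended monotropic programming problem is

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\quad x\in S.\tag{1.1}$$

Here $x$ consists of *blocks* $x_i\in\Re^{n_i}$, the functions $f_i$ are closed proper convex, and $S$ is a subspace. When all blocks are scalar, feasibility alone rules out a duality gap, by a theorem of Rockafellar [Roc84]. For larger blocks this is false. Bertsekas [Ber08, Prop. 4.1] proved that a feasible problem has no gap if

$$S^\perp+\prod_{i=1}^m\partial_\epsilon f_i(x_i)\tag{1.2}$$

is closed for every feasible $x$ and every $\epsilon>0$. He verified this condition for real-valued functions, polyhedral functions, and two kinds of one-dimensional functions.

The theorem was carried to locally convex spaces by Boţ and Csetnek [BoC10], who also corrected the semicontinuity assumption of its first version. Burachik and Majeed [BuM13] extended it to cone constraints. Borwein, Burachik, and Yao [BBY14] relaxed closedness to an inclusion between sums of $\epsilon$-subdifferentials, and showed that this inclusion is equivalent to the absence of a gap under all linear perturbations of the cost. The question remains for which problems these equivalent properties hold.

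We prove that for every $S$ and all $f_i$ they hold, given feasibility, for almost every orientation of the individual blocks. More generally, divide the blocks into a fixed set $F$ and a set $G$, and assume that the sets (1.2) are closed when the factors with $i\in G$ are replaced by arbitrary subspaces. For $i\in G$, replace $f_i(x_i)$ by $f_i(U_i'x_i)$, where $U_i$ is a rotation. Our main result, Prop. 4.1, states that a feasible problem then has no gap unless the rotations lie on one of countably many Lipschitz hypersurfaces. It has the following features.

1. For $G=\emptyset$ it is Bertsekas' theorem. For $F=\emptyset$ and scalar blocks it is Rockafellar's theorem, since there is nothing to rotate.
2. The exceptional set depends on the functions in $G$ only through the recession cones of the closures of their domains. One set therefore serves for all translations and linear perturbations of these functions, including those for which $S$ misses the relative interior of $\mathrm{dom}(f)$.
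3. The hypothesis on $F$ can be weakened to one that is also necessary. For $F=\emptyset$ we find the exceptional set for given cones exactly (Prop. 4.2), and it can have codimension one.

The closest genericity results are the following. Schurr, Tits, and O'Leary [STO07] showed that a conic program with a generic constraint matrix has no gap for any cost and right-hand side. Borwein and Moors [BoM09] proved that generic linear images of a closed convex cone are closed, and Dinh and Pham [DiP21] extended this to closed convex sets. See [DJS17] for a survey. For a single block our result is close to these. However, they perturb the whole constraint map, which destroys structure such as conservation of flow. Our rotations move $S$, relative to the functions, in a family of dimension at most $\sum_i n_i(n_i-1)/2$. This is usually a null set of subspaces, about which those results give no information.

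Bertsekas also remarked that his method seemed hard to extend to nonlinear constraints, and in particular to nonseparable versions of Tseng's theorem on separable programs [Tse09]. Proposition 5.1 gives a common extension of the two theorems. It needs no perturbation when the constraints are sums of scalar terms. Multidimensional constraint terms with closed or relatively open domains are allowed after a generic rotation and weighting.

Section 2 describes the dual problem and the hypothesis on the fixed blocks. Section 3 develops our main tool, a partition of the other blocks into those that can absorb any perturbation and those that stay bounded. Section 4 contains the main theorem and special cases, and Section 5 treats nonlinear constraints. Strong duality means only equality of optimal values; attainment is not asserted.

Our terminology follows [Roc70]. A prime denotes transposition, and

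$$\partial_\epsilon h(x)=\{\lambda\mid h(y)\ge h(x)+\lambda'(y-x)-\epsilon\ \text{ for all }y\}.$$

For a set $I$ of blocks we write $\Re^I=\prod_{i\in I}\Re^{n_i}$, $x_I=(x_i)_{i\in I}$, and $f_I(x_I)=\sum_{i\in I}f_i(x_i)$, with $\Re^\emptyset=\{0\}$. The projection of a set $Q$ on $\Re^I$ is $Q_I$, while $S^I=\{x_I\mid (x_I,0)\in S\}$. The *support* of a vector is the set of its nonzero blocks. The *domain cone* $R(h)$ of a proper convex function $h$ is the recession cone of $\mathrm{cl}(\mathrm{dom}(h))$.

## 2. THE DUAL PROBLEM

Let $g_i$ be the conjugate of $f_i$. We denote the optimal value of (1.1) by $f^*$, and that of its dual by

$$q^*=\sup_{\lambda\in S^\perp}\ -\sum_{i=1}^m g_i(\lambda_i).$$

Always $q^*\le f^*$. For a feasible problem, $q^*$ is the value at $0$ of the lower semicontinuous hull of the function $u\mapsto\inf_{y\in u+S}f(y)$ [Roc70, Section 30]. Thus

$$q^*=\inf\Big\{\liminf_{k\to\infty}f(y^k)\ \Big|\ \mathrm{dist}(y^k,S)\to0\Big\}.\tag{2.1}$$

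We will use Bertsekas' theorem in the form stated in Section 1 (see also [BBY14, Cor. 3.5]).

Partition the blocks into $F$ and $G$, either of which may be empty, and put

$$X=\{x\in S\mid f_F(x_F)<\infty\},\qquad \Pi(x,\epsilon)=\prod_{i\in F}\partial_\epsilon f_i(x_i).$$

A *test function* is a linear function, or the sum of a linear function and the indicator of a compact line segment, possibly a point. The following two conditions involve only $S$ and $f_F$.

**Condition (C):** The set $S^\perp+\big(\Pi(x,\epsilon)\times\prod_{i\in G}L_i\big)$ is closed for all $x\in X$, all $\epsilon>0$, and all subspaces $L_i\subset\Re^{n_i}$.

**Condition (T):** We have $q^*=f^*$ whenever the $f_i$, $i\in G$, are test functions and (1.1) is feasible.

Condition (C) holds for every $S$ if each factor of $\Pi(x,\epsilon)$ is compact or polyhedral. This is the case for the four classes of functions in [Ber08, Prop. 4.4].

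**Proposition 2.1:** Condition (C) implies Condition (T).

**Proof:** We first show that if $Y$ is convex and $Y+\mathrm{span}\{v_j\mid j\in A\}$ is closed for every $A\subset\{1,\dots,\ell\}$, then $Y+\mathrm{cone}\{v_1,\dots,v_\ell\}$ is closed. We use induction on $\ell$, the case $\ell=0$ being clear.

Let $y^k+\sum_j a_j^kv_j$ converge, with $y^k\in Y$ and $a^k\ge0$. If $\{a^k\}$ has a bounded subsequence, the limit lies in the set because $Y$ is closed. Otherwise we may assume that $a^k/\|a^k\|\to a\ne0$, and then $-\sum_ja_jv_j$ belongs to the recession cone of $Y$. With $A=\{j\mid a_j>0\}$, this gives

$$Y+\mathrm{cone}\{v_1,\dots,v_\ell\}=\big(Y+\mathrm{span}\{v_j\mid j\in A\}\big)+\mathrm{cone}\{v_j\mid j\notin A\},$$

which is closed by induction.

Now let $x$ be feasible for a problem with test functions in $G$. Their $\epsilon$-subdifferentials are polyhedral. The product of these sets is thus a polytope plus a cone generated by finitely many vectors, each supported in one block. Taking $Y=S^\perp+(\Pi(x,\epsilon)\times\{0\})$, we see that (1.2) is closed, and Bertsekas' theorem applies. **Q.E.D.**

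Given $N\subset G$ and $c\in\Re^G$, define the convex functions

$$p(u,z)=\inf\{f_F(y_F)+c'y_G\mid y\in u+S,\ y_N=z\},\qquad\psi(z)=p(0,z).\tag{2.2}$$

Note that $\mathrm{dom}(\psi)=X_N$. Let $\underline p$ be the lower semicontinuous hull of $p$.

**Proposition 2.2:** Assume that (T) holds and that $\psi$ is finite at some point.

(a) The function $\underline p$ is proper, and $\underline p(0,z)=\psi(z)$ for all $z\in X_N$.

(b) If $z\in X_N$ and $\underline p(0,\bar z)<\infty$, then $\bar z\in\mathrm{cl}(B\cap X_N)$, where $B=\prod_{i\in N}[z_i,\bar z_i]$.

**Proof:** Let $B$ be any product of compact segments that meets $X_N$, and let $\bar z\in B$ and $\gamma\in\Re^N$. We claim that

$$\inf_{w\in B}\{\psi(w)+\gamma'(w-\bar z)\}\le\underline p(0,\bar z).\tag{2.3}$$

Apart from a constant in the cost, the left side is the optimal value of a feasible problem with test functions in $G$. By (T), it equals the dual value of that problem. If $\beta>\underline p(0,\bar z)$, there are $y^k$ with $\mathrm{dist}(y^k,S)\to0$, $y_N^k\to\bar z$, and $f_F(y^k_F)+c'y^k_G\le\beta$. Replacing $y_N^k$ by $\bar z$ and using (2.1), we see that the dual value is at most $\beta$. This proves (2.3).

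Taking $B$ to be a point gives the equality in (a). Hence $\underline p$ has a finite value, and so it is proper [Roc70, Cor. 7.2.1].

If (b) fails, there is a $\gamma$ with $\gamma'(w-\bar z)\ge1$ for all $w\in B\cap X_N$. By (a), $\psi$ is bounded below on $B$, so large multiples of $\gamma$ violate (2.3). **Q.E.D.**

## 3. THE SPLITTING METHOD

Let $Q\subset\Re^A$ be nonempty and convex, and let $I\subset A$. An *$I$-section* of $Q$ is a nonempty set of the form $\{x_I\mid x\in Q,\ x_{A\setminus I}=z\}$. Let $K_I(Q)$ be the intersection of the recession cones of the closures of all $I$-sections. A nonzero vector $d$ with support $I$ is an *escape direction* of $Q$ if $d_I\in K_I(Q)$. In particular, $d\neq0$ is an escape direction if $Q+\sigma d\subset Q$ for all $\sigma\ge0$.

**Definition 3.1:** Let $C,D\subset\Re^G$ be nonempty and convex. A partition $(J,N)$ of $G$, with empty parts allowed, is a *splitting* of $(C,D)$ if:

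(S1) The difference of any $J$-section of $C$ and any $J$-section of $D$ is $\Re^J$.

(S2) The sets $C_N$ and $D_N$ have no common escape direction.

Translating $C$ or $D$ does not affect this property. The next proof examines whether a nearly feasible sequence is bounded, a standard device in asymptotic analysis (see [AuT03]).

**Proposition 3.1:** Assume that (T) holds, that (1.1) is feasible, and that $(X_G,\mathrm{dom}(f_G))$ has a splitting $(J,N)$. Then $q^*=f^*$.

**Proof:** We may assume that $f^*>-\infty$. Let $Z=X_N\cap\mathrm{dom}(f_N)$. This convex set is nonempty, and by (S1) each of its points is the $N$-part of a feasible solution. For $z\in Z$, consider the convex function

$$W(v)=\inf\{f_F(x_F)+f_J(x_J+v)\mid x\in S,\ x_N=z\},\qquad v\in\Re^J.$$

We have $W<\infty$ everywhere by (S1), and $W(0)\ge f^*-f_N(z)$. Thus $W$ is real-valued and has a subgradient $c_J$ at $0$.

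Define $p$ and $\psi$ by (2.2) with $c=(c_J,0)$. The subgradient inequality gives $\psi(z)-g_J(c_J)\ge W(0)$, so $\psi(z)$ and $g_J(c_J)$ are finite. By Prop. 2.2(a), the function

$$\Phi_z(u,w)=\underline p(u,w)+f_N(w)-g_J(c_J)$$

is closed proper convex, and $f^*\le\Phi_z(0,z)$. Fenchel's inequality gives

$$\Phi_z(u,y_N)\le f(y)\qquad\text{for all }y\in u+S.\tag{3.1}$$

By lower semicontinuity of $\Phi_z$, we conclude that

$$\mathrm{dist}(y^k,S)\to0,\quad y_N^k\to z\in Z\qquad\Longrightarrow\qquad\liminf_{k\to\infty}f(y^k)\ge f^*.\tag{3.2}$$

Take a scalar $\beta>q^*$. By (2.1), there are $u^k\to0$ and $y^k\in u^k+S$ with $f(y^k)\le\beta$. Fix one $z\in Z$ and the associated functions $\underline p$ and $\Phi_z$.

Suppose that $\{y^k_N\}$ is unbounded. Along a subsequence, $\|y_N^k\|\to\infty$ and $y_N^k/\|y_N^k\|\to d$. By (3.1), $(0,d)$ is a direction of recession of $\Phi_z$. Recession functions add [Roc70, Th. 9.3], so those of $\underline p$ and $f_N$ are finite at $(0,d)$ and $d$, respectively. It follows that $d$ is an escape direction of $\mathrm{dom}(f_N)$, and that $\underline p(0,w+\sigma d)<\infty$ for all $w\in X_N$ and $\sigma\ge0$. By Prop. 2.2(b), $w+\sigma d$ is a limit of points of $X_N$ that agree with $w$ outside the support of $d$. So $d$ is also an escape direction of $X_N$, contrary to (S2).

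We may therefore assume that $y^k_N\to\bar z$. By (3.1), both $\underline p(0,\bar z)$ and $f_N(\bar z)$ are finite. The product $\prod_{i\in N}[z_i,\bar z_i]$ lies in $\mathrm{dom}(f_N)$, so Prop. 2.2(b) yields $\bar z\in\mathrm{cl}(Z)$.

Choose a feasible $\tilde x$ with $\tilde x_N\in\mathrm{ri}(Z)$. For $0<\tau<1$, the $N$-parts of $(1-\tau)\tilde x+\tau y^k$ converge to a point of $Z$. By (3.2),

$$f^*\le(1-\tau)f(\tilde x)+\tau\beta.$$

Let $\tau\to1$ and then $\beta\downarrow q^*$. **Q.E.D.**

We next show that splittings exist in general position. For use in Section 5, we allow some scalar blocks to be designated as *scaled*. Let $\Gamma$ be the group of block diagonal matrices $U$ on $\Re^G$ such that $U_i>0$ for scaled blocks and $U_i\in SO(n_i)$ for all others. Its Lie algebra $\mathfrak g$ consists of the block diagonal matrices whose unscaled blocks are skew-symmetric.

**Definition 3.2:** A *Lipschitz hypersurface* in $\Gamma$ is a subset of a smooth coordinate chart on which one coordinate is a Lipschitz function of the others. A set is *thin* if countably many Lipschitz hypersurfaces cover it. If $\Gamma$ is a single point, only the empty set is thin.

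A thin set has Haar measure zero and is of the first category. If nonempty, it has Hausdorff dimension at most $\dim\Gamma-1$.

Obtaining general position through a group action is the idea of Kleiman's transversality theorem [Kle74]. Our sets have no smooth or algebraic structure, so we use a covering argument of the kind that Zajíček applied to monotone operators [Zaj78].

**Proposition 3.2:** Let $I\subset G$, and let $K,R\subset\Re^I$ be cones. For all $U\in\Gamma$ outside a thin set, the relations

$$d\in K\cap UR,\qquad \nu'k\ge0\ge\nu'r\quad\text{for all }k\in K,\ r\in UR,\tag{3.3}$$

imply that $\nu'\Omega d=0$ for every $\Omega\in\mathfrak g$. (The matrices act on $\Re^I$ through their blocks in $I$.)

**Proof:** Let $\mathcal B$ be the set of triples $(U,d,\nu)$ that satisfy (3.3) but not the conclusion. For any two triples $(U,d,\nu)$ and $(V,e,\mu)$ in $\mathcal B$, we have $e\in K$ and $UV^{-1}e\in UR$. Hence

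$$\nu'(U-V)V^{-1}e\le0.\tag{3.4}$$

Fix $(U_0,d_0,\nu_0)\in\mathcal B$. Choose a basis $\Omega_1,\dots,\Omega_\ell$ of $\mathfrak g$ with $\nu_0'\Omega_1d_0>0$, and use the chart $U(\theta)=\exp(\sum_j\theta_j\Omega_j)U_0$. By continuity, there are a ball $\Theta$ about $0$ and constants $\kappa,\Lambda>0$ such that

$$\nu'\,\partial_1U(\xi)\,V^{-1}e\ge\kappa,\qquad|\nu'\,\partial_jU(\xi)\,V^{-1}e|\le\Lambda\quad(j\ge2),$$

whenever $\xi\in\Theta$, $V\in U(\Theta)$, and $(e,\nu)$ is near $(d_0,\nu_0)$.

Take two triples of $\mathcal B$ near the fixed one, with $U=U(\theta)$ and $V=U(\eta)$, labeled so that $\theta_1\ge\eta_1$. The mean value theorem and (3.4) give

$$\kappa|\theta_1-\eta_1|\le\Lambda\sum_{j\ge2}|\theta_j-\eta_j|.$$

Thus every point of $\mathcal B$ has a relative neighborhood whose projection on $\Gamma$ is a Lipschitz hypersurface. Countably many of these neighborhoods cover $\mathcal B$. **Q.E.D.**

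**Proposition 3.3:** Let $C\subset\Re^G$ be nonempty and convex. Let $D\subset\Re^G$ be a product of nonempty convex sets, each of one of the following types:

(i) A set in one block.

(ii) A set in two blocks, one of which is scaled.

(iii) A closed set in two scalar blocks, whose recession cone is a product of two subsets of $\Re$.

Then $(C,UD)$ has a splitting for all $U\in\Gamma$ outside a thin set.

**Proof:** For each pair $\emptyset\ne I\subset N\subset G$, exclude the thin set that Prop. 3.2 assigns to $K=K_I(C_N)$ and $R=K_I(D_N)$. Fix a $U$ that has not been excluded. Property (S1) holds for $J=\emptyset$. Let $J$ be a maximal set for which it holds, and let $N=G\setminus J$.

Suppose that (S2) fails. Let $d$ be a common escape direction, with support $I$, and view it as a vector of $\Re^I$. Since $U$ is block diagonal, $K_I((UD)_N)=UR$, so $d\in K\cap UR$. We claim that

$$K-UR=\Re^I.\tag{3.5}$$

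If not, this convex cone lies in a halfspace, so (3.3) holds for some $\nu\ne0$. Then $\nu'\Omega d=0$ for all $\Omega\in\mathfrak g$. In particular, $\nu_id_i=0$ for the scaled blocks in $I$.

By the form of $D$, the cone $UR$ is a product of cones, each lying in one block or in two blocks of which one is scaled. By (3.3), each factor contributes a nonpositive amount to $\nu'd$, while $\nu'd\ge0$. All these contributions therefore vanish, and it follows that $\nu_i'd_i=0$ for every $i\in I$.

Now take the $\Omega\in\mathfrak g$ whose $i$th block is $\nu_id_i'-d_i\nu_i'$ and whose other blocks are zero. We obtain

$$0=\nu'\Omega d=\|\nu_i\|^2\|d_i\|^2-(\nu_i'd_i)^2=\|\nu_i\|^2\|d_i\|^2.$$

This is valid also for scalar blocks, where $\Omega=0$. Since $d_i\neq0$ for all $i\in I$, we get $\nu=0$. This contradiction proves (3.5).

By (3.5), the difference of any $I$-section of $C_N$ and any $I$-section of $(UD)_N$ is dense in $\Re^I$. Being convex, it equals $\Re^I$. Given two $(J\cup I)$-sections of $C$ and $UD$, we can therefore choose $I$-parts with any prescribed difference. By (S1), we can then choose $J$-parts with any prescribed difference. So $J\cup I$ satisfies (S1), contrary to maximality. **Q.E.D.**

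## 4. STRONG DUALITY THEOREM

In this section no block is scaled, so $\Gamma=\prod_{i\in G}SO(n_i)$. Note that the function $f_i(U_i'x_i-a_i)+c_i'x_i$ has domain cone $U_iR(f_i)$ for all vectors $a_i$ and $c_i$.

**Proposition 4.1:** Fix $S$, the partition $(F,G)$, and the functions $f_i$, $i\in F$. Assume (C), or merely (T). Then for any closed convex cones $R_i\subset\Re^{n_i}$, $i\in G$, there is a thin set $\mathcal E\subset\Gamma$ with the following property. If $U\notin\mathcal E$, then $q^*=f^*$ for all closed proper convex functions $f_i$, $i\in G$, such that $R(f_i)=U_iR_i$ and (1.1) is feasible.

Conversely, if this conclusion holds for all choices of the cones, then (T) holds.

**Proof:** By Prop. 2.1 we may assume (T). We may also assume that $X\neq\emptyset$. Let $\mathcal E$ be the thin set that Prop. 3.3 gives for $C=X_G$ and $D=\prod_{i\in G}R_i$. Take $U\notin\mathcal E$, a splitting $(J,N)$ of $(X_G,UD)$, and functions as in the statement.

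The set $\mathrm{dom}(f_J)$ contains a translate of $(UD)_J$ [Roc70, Cor. 8.3.1]. The product sets $\mathrm{dom}(f_N)$ and $(UD)_N$ have the same escape directions. Hence $(J,N)$ is a splitting of $(X_G,\mathrm{dom}(f_G))$, and Prop. 3.1 gives $q^*=f^*$.

For the converse, the domain cone of a test function is $\{0\}$ or $\Re^{n_i}$. Both are invariant under rotation, and a thin set is never all of $\Gamma$. **Q.E.D.**

### Some Special Cases

When $G=\emptyset$, Condition (C) is Bertsekas' condition and $\mathcal E$ is empty. When $F=\emptyset$, Condition (C) is automatic, and general position has an exact description. The necessity proof below uses a blockwise form of the facial reduction of Borwein and Wolkowicz [BoW81].

**Proposition 4.2:** Let $R=R_1\times\cdots\times R_m$ be a product of closed convex cones. The following are equivalent:

(i) We have $q^*=f^*$ for every feasible problem (1.1) with the given $S$ and with $R(f_i)=R_i$ for all $i$.

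(ii) There is a partition $(J,N)$ of the blocks such that

$$S^J+R_J=\Re^J,\qquad S_N\cap R_N=\{0\}.\tag{4.1}$$

If (ii) fails, some problem with these domain cones has $f^*=0$ and $q^*=-\infty$.

**Proof:** Equation (4.1) says exactly that $(J,N)$ is a splitting of $(S,R)$. So (ii) implies (i), as in the preceding proof.

Assume that (ii) fails. Start with $N_0=\emptyset$, and let $J_t$ denote the complement of $N_t$. As long as $S^{J_t}+R_{J_t}\ne\Re^{J_t}$, choose a nonzero $a^t\in\Re^{J_t}$ that is orthogonal to $S^{J_t}$ and has nonnegative inner product with every vector of $R_{J_t}$. Add its support to $N_t$ to form $N_{t+1}$, and write $a_i=a_i^t$ for the added blocks.

The process ends with a partition $(J,N)$ that satisfies the first equation of (4.1). The second must fail, so some $x\in S$ has $0\ne x_N\in R_N$. By the first equation, we can modify $x_J$ to obtain a $d\in S\cap R$ with $d_N\neq0$. Choose $t$ and $\ell\in N_{t+1}\setminus N_t$ such that $d$ vanishes on $N_t$ and $d_\ell\ne0$.

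For $\tau\in\Re$ and $\sigma\ge0$, let

$$\phi(\tau,\sigma)=\min_{v\ge0}\big\{(\tau-v)^2-\sqrt{v\sigma}\big\}.$$

This function is convex and continuous. It satisfies $\phi(\tau,0)\ge0=\phi(0,0)$, and $\phi(\tau,\sigma)\le-\sqrt{\tau\sigma}$ for $\tau\ge0$. Define the costs as follows, with value $\infty$ wherever none is specified.

- For $i\in N_t$, let $f_i(0)=0$, and let $f_i(x_i)=\|x_i\|^2/a_i'x_i$ if $x_i\in R_i+[0,a_i]$ and $a_i'x_i>0$.
- Let $f_\ell(x_\ell)=\phi(d_\ell'x_\ell,a_\ell'x_\ell)$ on $R_\ell+[0,a_\ell]$.
- For every other $i$, let $f_i=0$ on $R_i$.

These functions are closed proper convex, with $R(f_i)=R_i$ and $f(0)=0$.

Let $x$ be feasible, and suppose that it vanishes on $N_s$ for some $s\le t$. Then $x_{J_s}\in S^{J_s}$. The nonnegative numbers $a_i'x_i$, $i\in N_{s+1}\setminus N_s$, thus add up to zero, so each is zero. If $s<t$, this forces $x$ to vanish on $N_{s+1}$. By induction we reach $s=t$, where it gives $a_\ell'x_\ell=0$. Hence $f(x)\ge0$, and $f^*=0$.

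Finally, let $y^k$ be obtained from $k^2d$ by adding $a_\ell/k$ to block $\ell$. Then $\mathrm{dist}(y^k,S)\to0$ and $f(y^k)\le-\sqrt k\,\|d_\ell\|\|a_\ell\|$. By (2.1), $q^*=-\infty$. **Q.E.D.**

For scalar blocks a partition satisfying (4.1) always exists. This is a form of the classical alternative of Tucker and Minty (see [Roc70, Section 22], [Roc84]). Proposition 3.3 shows that the alternative persists for blocks of any dimension in general position.

The dimension bound on the exceptional set is sharp. Take $m=1$ and $n_1\ge2$, with $S$ a hyperplane and $R$ the half-line generated by a vector $d$. Then (4.1) has no solution for $UR$ precisely when $Ud\in S$, and this equation defines a hypersurface in $SO(n_1)$.

We also obtain the symmetric form of Rockafellar's theorem for arbitrary blocks.

**Proposition 4.3:** For any subspace $S$ and closed proper convex $f_1,\dots,f_m$, there is a closed thin set $\mathcal E\subset\prod_iSO(n_i)$ with the following property. For all $U\notin\mathcal E$ and all vectors $a_i,c_i$, the problem

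$$\text{minimize}\quad\sum_{i=1}^m\big(f_i(U_i'x_i-a_i)+c_i'x_i\big)\qquad\text{subject to}\quad x\in S$$

has no duality gap, provided that it or its dual is feasible.

**Proof:** Let $\mathcal E$ consist of the $U$ for which at least one of the pairs $(S,\prod_iU_iR(f_i))$ and $(S^\perp,\prod_iU_iR(g_i))$ has no splitting. This set is thin by Prop. 3.3. Each equation of (4.1), the first after taking polars, says that a subspace meets a closed cone only at the origin. This property survives small rotations of the cone, so $\mathcal E$ is closed.

The conjugates of the displayed costs have domain cones $U_iR(g_i)$, and dualizing twice returns the primal problem. We can thus apply Prop. 4.2 to whichever problem is feasible. **Q.E.D.**

For example, in a multicommodity network the cost of an arc may be any closed proper convex function of the vector of its commodity flows. After almost every rotation of these costs, with the conservation equations unchanged, there is no gap for any feasible supplies.

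The next example shows that both parts of a splitting may be needed, and that (4.1) does not imply closedness of (1.2).

**Example 4.1:** Let $x_1,x_2,x_3\in\Re^2$ and

$$S=\{x\mid x_1\in\Re\times\{0\},\ x_2-x_3=x_1\}.$$

Let $f_1$ be the indicator of the set of points within distance $1$ of $[0,1]\times\{1\}$. Let $f_2$ and $f_3$ equal $e^{-\sqrt{\xi_1\xi_2}}$ on the nonnegative quadrant, and $\infty$ elsewhere. The feasible set is unbounded and misses $\mathrm{ri}(\mathrm{dom}(f))$. Nevertheless, (4.1) holds with $J=\{2,3\}$ and $N=\{1\}$.

At the feasible point $x_1=0$, $x_2=x_3=(1,1)$, the $\epsilon$-subdifferentials of $f_2$ and $f_3$ are compact, while

$$\partial_\epsilon f_1(0)=\{\lambda\mid\max\{\lambda_1,0\}+\lambda_2+\|\lambda\|\le\epsilon\}.$$

The first coordinates of this set fill $(-\infty,\epsilon)$. Modulo $S^\perp$, the set (1.2) is therefore an open half-line plus a compact set, and it is not closed.

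## 5. NONLINEAR CONSTRAINTS

Let $I_0,I_1,\dots,I_r$ partition the blocks, and consider the problem

$$\begin{aligned}&\text{minimize}&&f_{I_0}(x_{I_0})\\&\text{subject to}&&x\in S,\qquad f_{I_j}(x_{I_j})\le b_j,\quad j=1,\dots,r.\end{aligned}\tag{5.1}$$

A variable that occurs in several terms is represented by several blocks, which $S$ forces to be equal. We again write $f^*$ for the optimal value. The dual value is

$$q^*=\sup_{\lambda\in S^\perp,\ \mu\ge0}\ \inf_{y\in\mathrm{dom}(f)}\Big\{f_{I_0}(y_{I_0})+\sum_{j=1}^r\mu_j\big(f_{I_j}(y_{I_j})-b_j\big)-\lambda'y\Big\}.$$

The ordinary Lagrangian dual, which minimizes over $S\cap\mathrm{dom}(f)$, has its value between $q^*$ and $f^*$. As in (2.1), if (5.1) is feasible and $\beta>q^*$, there are $y^k$ with

$$\mathrm{dist}(y^k,S)\to0,\qquad f_{I_0}(y^k_{I_0})\le\beta,\qquad f_{I_j}(y^k_{I_j})\le b_j+1/k\quad(j\ge1).\tag{5.2}$$

**Proposition 5.1:** Partition the blocks into sets $F$, $G$, and $H$, and assume the following.

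1. $F\subset I_0$, and $S^\perp+(\Pi(x,\epsilon)\times L)$ is closed for all $x\in X$, all $\epsilon>0$, and all subspaces $L\subset\Re^{G\cup H}$.
2. For $i\in G\setminus I_0$, the set $\mathrm{dom}(f_i)$ is closed or relatively open.
3. The blocks in $H$ are scalar.

For $i\in G$, replace $f_i(x_i)$ in (5.1) by $\alpha_if_i(U_i'x_i)$. Then for all $(U_i,\alpha_i)_{i\in G}$ outside a thin subset of $\prod_{i\in G}\big(SO(n_i)\times(0,\infty)\big)$, we have $q^*=f^*$ for every $b$ for which the problem is feasible.

**Proof:** We may assume that $X\ne\emptyset$.

*Step 1: Reformulation.* Let $z$ consist of pairs $(x_i,t_i)$, $i\notin F$, and scalars $s_1,\dots,s_r$. Put

$$\tilde S=\Big\{(x_F,z)\ \Big|\ x\in S,\ s_j=\sum_{i\in I_j}t_i\ \ (j\ge1)\Big\},\qquad E=\prod_{i\notin F}\mathrm{epi}(f_i)\times\prod_{j=1}^r(-\infty,b_j].$$

Define $c$ by $c'z=\sum_{i\in I_0\setminus F}t_i$, and let

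$$C=\{(z,w)\mid f_F(x_F)+c'z<w\text{ for some }x_F\text{ with }(x_F,z)\in\tilde S\}.$$

Then $f^*=\inf\{w\mid(z,w)\in C,\ z\in E\}$.

The set in assumption 1 is closed if and only if the linear functionals in $\Pi(x,\epsilon)$, restricted to

$$V=\{y_F\mid y\in S,\ y_{G\cup H}\in L^\perp\},$$

form a closed set. As $L$ varies, $V$ runs through all subspaces between $S^F$ and $S_F$. These two subspaces are unchanged when $S$ is replaced by $\tilde S$. Hence $\tilde S$ and $f_F$ satisfy (C), and so (T), for any linear coordinates on $z$ and any grouping of them into blocks.

*Step 2: Splitting.* For $i\in G$, treat $x_i$ as a block and $t_i$ as a scaled block. For $i\in H$, choose a basis of the $(x_i,t_i)$-plane in which the recession cone of $\mathrm{epi}(f_i)$ is a product. Every closed convex cone in the plane has such a basis. Treat the two resulting coordinates as unscaled scalar blocks, and do the same for each $s_j$ and for $w$.

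Proposition 3.3 applies to $C$ and $D=E\times\{0\}$. The group maps $\mathrm{epi}(f_i)$, $i\in G$, to the epigraph of $\alpha_if_i(U_i'x_i)$, and a change of $b$ only translates $D$. Outside a thin set there is thus a splitting for every $b$. Fix such parameters and a feasible $b$, and let $f_i$, $E$, and $D$ now denote the transformed data. We may assume that $f^*>-\infty$. Choose $(z^0,w^0)\in C$ with $z^0\in E$.

The block $w$ is not in $J$. Otherwise (S1), applied to the sections through $(z^0,w^0)$ and $(z^0,0)$, would give $(z,w)\in C$ with $z\in E$ and $w$ arbitrary.

Nor is $t_i$ in $J$ for any $i\in G\cap I_0$. Otherwise, for every $\rho$, (S1) would give $(z,w^0)\in C$ and $\hat z\in E$ such that $z$ and $\hat z$ differ only by $t_i-\hat t_i=\rho$. Since $t_i$ is unconstrained in $\tilde S$, we would have $(\hat z,w^0-\rho)\in C$, and again $f^*=-\infty$.

Let $N$ be the set of blocks of $z$ outside $J$. By the preceding paragraph and assumption 2, every factor of $E_N$ is closed, relatively open, or an interval. Consequently,

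$$v\in E_N,\quad\bar v\in\mathrm{cl}(E_N),\quad0\le\tau<1\qquad\Longrightarrow\qquad(1-\tau)v+\tau\bar v\in E_N.\tag{5.3}$$

Define $p$ and $\psi$ by (2.2), using $\tilde S$, $c$, and $N$. The two projections that occur in (S2) are

$$\{(v,w)\mid\psi(v)<w\}\qquad\text{and}\qquad E_N\times\{0\}.$$

If $v\in E_N$ and $\psi(v)<w$, then (S1) provides a $z\in E$ with $z_N=v$ and $(z,w)\in C$. Therefore

$$f^*\le\psi(v)\qquad\text{for all }v\in E_N.\tag{5.4}$$

In particular, $\psi(z_N^0)$ is finite.

Apply Prop. 2.2 with all the coordinates in $N$ regarded as a single block, as Step 1 permits. If $v\in\mathrm{dom}(\psi)$ and $\underline p(0,\bar v)<\infty$, part (b) places the segment $[v,\bar v)$ in $\mathrm{dom}(\psi)$. Part (a) and convexity then give

$$\psi\big((1-\tau)v+\tau\bar v\big)\le(1-\tau)\psi(v)+\tau\,\underline p(0,\bar v),\qquad0\le\tau<1.\tag{5.5}$$

*Step 3: Passage to the limit.* Take a scalar $\beta>q^*$ and a sequence as in (5.2). Form $z^k\in E$ by setting

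$$x_i^k=y_i^k,\qquad t_i^k=f_i(y_i^k),\qquad s_j^k=\min\{b_j,f_{I_j}(y_{I_j}^k)\}.$$

Then $(y_F^k,z^k)\in u^k+\tilde S$ for some $u^k\to0$, and $\underline p(u^k,z_N^k)\le\beta$.

Suppose that $\{z_N^k\}$ is unbounded, and let $d$ be a limit of $z_N^k/\|z_N^k\|$ along a subsequence with $\|z_N^k\|\to\infty$. Then $(0,d)$ is a direction of recession of $\underline p$, and $d$ is a direction of recession of $\mathrm{cl}(E_N)$. Use (5.5) and (5.3) with $\bar v=v+2\sigma d$ and $\tau=1/2$. For all $\sigma\ge0$, we obtain $\psi(v+\sigma d)\le\psi(v)$ on $\mathrm{dom}(\psi)$, and $E_N+\sigma d\subset E_N$. Thus $(d,0)$ is a common escape direction, contrary to (S2).

We may therefore assume that $z_N^k\to\bar v$, where $\bar v\in\mathrm{cl}(E_N)$ and $\underline p(0,\bar v)\le\beta$. Equations (5.3)–(5.5) with $v=z_N^0$ yield

$$f^*\le(1-\tau)\psi(z_N^0)+\tau\beta.$$

Let $\tau\to1$ and then $\beta\downarrow q^*$. **Q.E.D.**

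When $G=\emptyset$, nothing is perturbed and there is no exceptional set. If in addition $H=\emptyset$ and $r=0$, we recover Bertsekas' theorem. If instead $F=G=\emptyset$, we recover Tseng's theorem on separable programs, with the Lagrangian minimized over the common domain. Between these cases lie nonseparable costs that satisfy assumption 1, subject to constraints that are finite sums of terms $h(a'x)$ with $h$ closed proper convex on $\Re$.

For multidimensional constraint terms the weights $\alpha_i$ cannot be omitted. The classical example

$$\text{minimize}\quad\xi_2\qquad\text{subject to}\quad\|\xi\|-\xi_1\le0,\quad\xi\in\Re^2,$$

has $f^*=0$ and $q^*=-\infty$. Its only multidimensional term is the norm, which no rotation changes.
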